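\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dist}{\operatorname{dist}}

\title{Nonlocal Derivatives in All Directions at Once:\\ A Sharp Kernel Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal directional derivatives are averages of difference quotients against a probability kernel. Nagaraj and Hickok proved that, for a Sobolev function and a fixed direction, they converge in $L^p$ to the usual derivative as the kernels concentrate. This does not cover directions that depend on the point. In this paper, we determine exactly when the convergence holds almost everywhere and uniformly over all directions in the unit ball. For every dimension $N\ge2$, every $1\le p<\infty$ and every concentrating sequence of densities, it holds for all compactly supported $W^{1,p}$ functions if and only if a Wolff potential of the densities stays bounded. The proof rests on a weak type maximal inequality over all rays and all kernels with bounded potential. As a consequence, for $p>1$, Gaussian and exponential rectangle kernels give direction-uniform convergence, almost everywhere and in $L^p$, precisely when $p>N/2$, while linear rectangle kernels do so precisely when $p>N$. For the first two families we also reach the endpoint $\nabla u\in L^{N/2,1}$.
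\end{abstract}

\section{Introduction}
Many objective functions in learning and imaging are not differentiable, and first order methods must then work with a substitute for the gradient. \citet{NH} proposed the nonlocal directional derivative (NDD)
\begin{equation}\label{eq:ndd}
D_{n,v}u(x)=\int_\R\frac{u(x+tv)-u(x)}{t}\,\rho_n(t)\,dt,
\end{equation}
where the probability densities $\rho_n$ concentrate at the origin. Their main convergence theorem states that, for each fixed $v\in\R^N$, the NDD tends to $D_vu=v\cdot\nabla u$, uniformly if $u\in C^1_0$ and in $L^p$ if $u\in W^{1,p}$. It holds for every such sequence of densities.

A descent method, however, chooses its direction after looking at the function near the current point. The relevant error is then the supremum over $v$ of $|D_{n,v}u(x)-D_vu(x)|$, on which a theorem about fixed directions gives no information. Indeed, when $p\le N$ a Sobolev function may blow up on a dense set, and every point then has directions that aim straight at a singularity. Whether the average \eqref{eq:ndd} survives this depends on the kernel. We find the exact condition.

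\subsection{Nonlocal calculus and pointwise differentiability}
The convergence of nonlocal gradients to local ones was studied by \citet{MS} for radial kernels, and by \citet{FP} without symmetry assumptions. For the related Bourgain--Brezis--Mironescu energies, \citet{BN} proved pointwise convergence, and \citet{DDP} found necessary and sufficient conditions on the kernels for convergence of the energies. In these results the increment is integrated over $\R^N$, as it is in the $L^p$ differentiability theorem of \citet{CZ}. No supremum over lines is involved.

Uniformity in $v$ does follow from classical differentiability. The latter holds almost everywhere if $p>N$ \citep{Cal}, and more precisely if $\nabla u$ belongs to the Lorentz space $L^{N,1}$ \citep{St81}. It fails in $W^{1,N}$. The new content of this paper therefore concerns $p\le N$.

\subsubsection{Maximal operators over all directions}
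The closest earlier work is on the Nikodym maximal operator, which averages over tubes of eccentricity $\delta$ through a point. Up to logarithms, its $L^p$ norm is $\delta^{1-N/p}$ for $1<p\le(N+1)/2$ \citep{Cor,CDR}. The conjectured range for the companion Kakeya operator in $\R^3$ has recently been announced \citep{OAI}. Directional maximal bounds yield Lebesgue differentiation theorems for Besov and Sobolev functions along rectangles or variable directions; see \citet{AFN}, \citet{Mur}, \citet{BDPR} and \citet{DP}.

Since one derivative gains a factor $\delta$, the Nikodym bounds already point to the exponent $N/2$ for kernels such as the Gaussian. We claim no credit for that observation. These bounds concern arc length on a segment, however, and treat one eccentricity at a time. An arbitrary density may concentrate on small sets, at many distances from the origin, and a necessary and sufficient condition allows no loss in summing over scales. To our knowledge, no such condition was known.

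\subsection{Resume of Contributions and Paper Organization}
Section~\ref{sec:theory} introduces a dilation invariant index $[\rho]_p$ of a density. Theorem~\ref{thm:max} is a maximal inequality over all directions and all kernels of index at most one. Our main result, Theorem~\ref{thm:main}, characterizes the sequences of densities for which the NDD converges uniformly in the direction. Theorem~\ref{thm:norm} gives convergence in norm, Corollary~\ref{cor:families} gives the critical exponents of the kernels used by \citet{NH}, and Theorem~\ref{thm:lorentz} is a nonlocal counterpart of Stein's endpoint theorem. Section~\ref{sec:prob} draws consequences for random and steepest descent directions. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Nonlocal Theory}\label{sec:theory}

\subsection{Notation and Review}
Throughout, $N\ge2$, $1\le p<\infty$, $p'$ is the conjugate exponent, and
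\[
\alpha=\frac Np-1 .
\]
We write $|\cdot|$ for the Euclidean norm and for Lebesgue outer measure, $B(x,r)$ for the closed ball, $\I_X$ for the indicator of $X$, and $f_X$ for the average of $f$ over $X$. The uncentered Hardy--Littlewood maximal operator is $M$. Unless stated otherwise, the constants $C,c>0$ depend only on $N$ and $p$. A supremum over an uncountable family is replaced, where measurability matters, by its least measurable majorant, which has the same distribution function.

\subsubsection{Function Spaces}
All function spaces are over $\R^N$. Since we integrate along every line through a point, we must fix a representative. We call $y$ a Lebesgue point of $u$ if the average of $|u-b|$ over $B(y,r)$ tends to zero with $r$ for some number $b$, and we then set $u(y)=b$. We use no other values of $u$: the modulus of an expression involving a point that is not a Lebesgue point is $+\infty$. Likewise, an NDD that is not absolutely convergent has modulus $+\infty$. Our upper bounds thus include the assertion that the NDD exists.

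\subsubsection{Densities}
As in \citet{NH}, $\{\rho_n\}$ is any sequence of functions on $\R$ with
\begin{equation}\label{eq:density}
\rho_n\ge0,\qquad\int\rho_n=1,\qquad\lim_{n\to\infty}\int_{|t|>\delta}\rho_n=0\quad\text{for all }\delta>0 .
\end{equation}

\begin{definition}
For $s\ne0$ and $j\ge1$, let $J_j(s)=\{t:|t-s|\le2^{-j}|s|\}$. The concentration index of an integrable function $\rho\ge0$ is
\[
[\rho]_p=\sup_{s\ne0}\ \Big\|\Big(2^{j\alpha}\int_{J_j(s)}\rho\Big)_{j\ge1}\Big\|_{\ell^{p'}} .
\]
\end{definition}

For $p>1$, the $p'$-th power of this norm is a dyadic Wolff potential \citep{HW} of $\rho$ at $s$, measured in units of $|s|$. The index is unchanged when $\rho(t)$ is replaced by $\lambda\rho(\lambda t)$, $\lambda>0$. It therefore ignores the shrinking of the kernel towards the origin, and detects concentration near other points.

We consider four families, of which the first three are those of \citet{NH}.
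\begin{itemize}
\item Gaussian: $\rho_n(t)=\frac n{\sqrt{2\pi}}e^{-n^2t^2/2}$. Set $p_*=N/2$.
\item Exponential rectangle: $\rho_n=2^n\I_{[2^{-n},2^{1-n}]}$. Set $p_*=N/2$.
\item Linear rectangle: $\rho_n=n(n-1)\I_{[1/n,1/(n-1)]}$, $n\ge2$. Set $p_*=N$.
\item Cusp of order $0<\theta<1$: $\rho_n(t)=n\theta(nt-1)^{\theta-1}\I_{(1/n,2/n)}(t)$. Set $p_*=N/(1+\theta)$.
\end{itemize}

\begin{proposition}\label{prop:index}
If $p>N$, then $[\rho]_p\le C\int\rho$. If $p\le N/2$ and $(N,p)\ne(2,1)$, then $[\rho]_p=\infty$ unless $\rho=0$ a.e. For each of the four families and $p>1$, the sequence $[\rho_n]_p$ is bounded if and only if $p>p_*$.
\end{proposition}

\subsection{Nonlocal Directional Derivatives}
We measure the error by
\[
E_nu(x)=\sup_{|v|\le1}\int_\R\Big|\frac{u(x+tv)-u(x)}t-D_vu(x)\Big|\,\rho_n(t)\,dt,
\]
which dominates $\sup_{|v|\le1}|D_{n,v}u(x)-D_vu(x)|$. The associated maximal operator is
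\[
\mathcal T_pu(x)=\sup\Big\{\int_\R\frac{|u(x+tv)-u(x)|}{|tv|}\,\rho(t)\,dt\ :\ v\ne0,\ \rho\ge0,\ \int\rho\le1,\ [\rho]_p\le1\Big\}.
\]
Here the direction, the scale and the kernel itself may all depend on $x$.

\begin{theorem}\label{thm:max}
For every $u\in W^{1,p}_{\rm loc}$ and $\lambda>0$,
\[
|\{\mathcal T_pu>C\lambda\}|\le C\,|\{M(|\nabla u|^p)>\lambda^p\}| .
\]
In particular, $\|\mathcal T_pu\|_{L^{p,\infty}}\le C\|\nabla u\|_{L^p}$, and $\|\mathcal T_pu\|_{L^{p_1}}\le C(N,p,p_1)\|\nabla u\|_{L^{p_1}}$ for $p<p_1<\infty$.
\end{theorem}

Thus, for $u\in W^{1,p}$ and outside a single null set, the NDD exists in every direction and for every kernel of finite index. The index also gives the exact condition for convergence.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\{\rho_n\}$ satisfy \eqref{eq:density}, and put $\tilde\rho_n(t)=\rho_n(t)/(1+|t|)$. The following are equivalent.
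\begin{itemize}
\item[(a)] $\limsup_n[\tilde\rho_n]_p<\infty$.
\item[(b)] For every compactly supported $u\in W^{1,p}$, we have $E_nu\to0$ a.e.
\item[(c)] For every compactly supported $u\in W^{1,p}$, we have $\sup_{|v|\le1}|D_{n,v}u-D_vu|\to0$ in measure on $B(0,1)$.
\end{itemize}
If they fail, there is a compactly supported $u\in W^{1,p}$ such that
\begin{equation}\label{eq:div}
\limsup_{n\to\infty}\ \sup_{|v|\le1}|D_{n,v}u(x)|=\infty\quad\text{for a.e. }x\in B(0,1).
\end{equation}
\end{theorem}

The weight $1/(1+|t|)$ only discounts the far tails, and can be dropped if the densities are supported in a common bounded interval. Under the unweighted condition, $u$ need not have compact support.

\begin{theorem}\label{thm:norm}
Let $\{\rho_n\}$ satisfy \eqref{eq:density} and $\sup_n[\rho_n]_p<\infty$.
\begin{itemize}
\item If $u\in W^{1,p}$, then $E_nu\to0$ a.e.
\item If $u\in W^{1,p_1}$ with $p<p_1<\infty$, then $\sup_{n\ge m}E_nu\to0$ a.e.\ and in $L^{p_1}$ as $m\to\infty$.
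\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:families}
Let $\{\rho_n\}$ be one of the four families, and let $1<p<\infty$.
\begin{itemize}
\item If $p>p_*$, then $E_nu\to0$ a.e.\ and in $L^p$ for every $u\in W^{1,p}$.
\item If $p\le p_*$, then \eqref{eq:div} holds for some compactly supported $u\in W^{1,p}$ which is H\"older continuous with every exponent less than one.
\end{itemize}
\end{corollary}

For the function in the second item, the NDD exists at every point and in every direction, so the divergence owes nothing to our convention on representatives. The two rectangle families behave alike in a fixed direction, but their critical exponents differ by a factor of two. The cusps realize every exponent in between.

Note that \citet{NH} also state uniform convergence in $x$ for compactly supported Lipschitz functions. This cannot hold in general, because $D_{n,v}u$ is then continuous while $D_vu$ may jump. Theorem~\ref{thm:main} with $p>N$ gives a valid replacement for every sequence \eqref{eq:density}: convergence holds for a.e.\ $x$, uniformly in $|v|\le1$.

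\subsubsection{Nonlocal Stein's Theorem}
For $N\ge3$, no sequence of densities works on $W^{1,N/2}$, by Proposition~\ref{prop:index} and Theorem~\ref{thm:main}. The endpoint is recovered in the Lorentz scale.

\begin{theorem}\label{thm:lorentz}
Let $N\ge3$, and let $\{\rho_n\}$ satisfy \eqref{eq:density} and $\sup_{n,t}|t|\rho_n(t)<\infty$. Then $E_nu\to0$ a.e.\ for every compactly supported $u\in W^{1,1}$ with $\nabla u\in L^{N/2,1}$. On the other hand, there is a compactly supported $u\in W^{1,1}$, with $\nabla u\in L^{N/2,b}$ for all $b>1$, such that $E_nu=\infty$ a.e.\ on $B(0,1)$ for every $n$ and every choice of densities.
\end{theorem}

The hypothesis holds for the Gaussian and exponential rectangle families. For $N=2$ it implies $\sup_n[\rho_n]_1<\infty$, so the corresponding endpoint $W^{1,1}$ is already covered by Theorem~\ref{thm:norm}.

\section{Probabilistic Reformulation and Descent Directions}\label{sec:prob}
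If $T_n$ has density $\rho_n$, then $E_nu(x)$ bounds the mean absolute error of the single sample $(u(x+T_nv)-u(x))/T_n$, whichever $v$ is used. This allows the direction to depend on $x$ and $u$ in any manner.

\begin{corollary}\label{cor:descent}
Let $x$ be a point at which $E_nu(x)<\infty$.
\begin{itemize}
\item Let $V$ be a random vector in $B(0,1)$, independent of $T_n$, with an arbitrary law. Then
\[
\mathbb E\Big|\frac{u(x+T_nV)-u(x)}{T_n}-V\cdot\nabla u(x)\Big|\le E_nu(x).
\]
\item Suppose that $\nabla u(x)\ne0$, and that $v_n$ minimizes $D_{n,v}u(x)$ over $|v|\le1$ to within $\epsilon_n$. Then
\[
\Big|v_n+\frac{\nabla u(x)}{|\nabla u(x)|}\Big|^2\le\frac{4E_nu(x)+2\epsilon_n}{|\nabla u(x)|}.
\]
\end{itemize}
\end{corollary}

For example, take Gaussian kernels, $\epsilon_n\to0$, and $u\in W^{1,p}$ with $p>N/2$. Then the steepest nonlocal descent direction converges to the true one at almost every noncritical point. This is so even when $u$ is unbounded on every ball.

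\section{Conclusions}
Boundedness of one explicit index is necessary and sufficient for NDDs of Sobolev functions to converge almost everywhere, uniformly in the direction. Two questions are not settled here. First, for general kernels we obtain norm convergence only at exponents strictly above one at which the index is bounded, and we do not characterize it at that exponent. Second, our counterexamples use vectors $v$ of varying length. If the supremum is restricted to $|v|=1$, the condition remains sufficient, but we do not claim that it is necessary.

\appendix
\section{Proofs}\label{sec:proofs}
We use the maximal theorem and the Whitney decomposition \citep{St70}, together with the Poincar\'e and Morrey inequalities \citep{EG}. Other standard facts are stated where they are needed.

\subsection*{Proof of Proposition~\ref{prop:index}}
If $p>N$, then $\alpha<0$, which gives the first claim. At a Lebesgue point $s\ne0$ with $\rho(s)>0$, the $j$-th term in the index is asymptotic to $2|s|\rho(s)2^{j(\alpha-1)}$. This sequence is not in $\ell^{p'}$ if $\alpha>1$, or if $\alpha=1$ and $p>1$. The second claim follows.

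Write $p_*=N/(1+\theta)$, with $\theta=1$ for the Gaussian and exponential families and $\theta=0$ for the linear family. In all four cases $\int_{J_j(s)}\rho_n\le C2^{-j\theta}$. For $\theta=1$ this follows from $|t|\rho_n(t)\le2$, and for $\theta=0$ it is trivial. For the cusp, only $|s|\le4/n$ matters, and an interval of length $\ell$ has mass at most $(n\ell)^\theta$. Hence the indices are bounded if $\alpha<\theta$, that is, if $p>p_*$.

Conversely, take $s^{(n)}=2^{-n}$ for the exponential family and $s^{(n)}=1/n$ for the others. Direct integration gives
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ 2^{j\alpha}\int_{J_j(s^{(n)})}\frac{\rho_n(t)}{1+|t|}\,dt\ge c\,2^{j(\alpha-\theta)}\qquad(j\ge1).
\end{equation}
For $1<p\le p_*$, the right side is not in $\ell^{p'}$. \qed

\subsection*{Preliminaries for Theorem~\ref{thm:max}}
In this part $N/2\le p\le N$, so that $0\le\alpha\le1$. We shall dominate the singular part of $u$ by a sum of bumps on dyadic cubes. Lemma~\ref{lem:pairs} controls the bumps that have a given apparent size when seen from $x$. Lemma~\ref{lem:key} sums over all apparent sizes without loss.

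\paragraph{Measures on rays.}
Let $\nu$ be a measure of mass at most one, carried by an open ray $\Gamma$ from $x$. We call $\nu$ \emph{admissible at $x$} if
\begin{equation}\label{eq:W}
\big\|\big(2^{i\alpha}\nu(B(y,2^{-i}|y-x|))\big)_{i\ge1}\big\|_{\ell^{p'}}\le1\qquad(y\ne x),
\end{equation}
and \emph{regular at $x$} if
\begin{equation}\label{eq:F}
\nu(B(y,r))\le(2r/|y-x|)^\alpha\qquad(y\ne x,\ r>0).
\end{equation}
Admissible measures are regular.

Let $\rho$ and $v$ be as in the definition of $\mathcal T_p$. If $t>0$ and $x+tv\in B(y,2^{-i}|y-x|)$, then $t\in J_i(|y-x|/|v|)$ by the triangle inequality. Thus the image of $\rho\,\I_{t>0}\,dt$ under $t\mapsto x+tv$ is admissible. The same holds for $t<0$, so
\begin{equation}\label{eq:rays}
\mathcal T_pu(x)\le2\sup_{\nu\text{ admissible at }x}\int\frac{|u(y)-u(x)|}{|y-x|}\,d\nu(y).
\end{equation}

\paragraph{Cubes seen from a point.}
Dyadic cubes are half open, and $Q$ has center $z_Q$ and side $\ell_Q$. Fix a family $\mathcal P$ of disjoint dyadic cubes with $\mathcal V=\sum_{P\in\mathcal P}|P|<\infty$. Let $\mathcal D$ consist of the dyadic cubes $Q$ contained in some $P(Q)\in\mathcal P$. Put
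\[
G=\R^N\setminus\bigcup_{P\in\mathcal P}B(z_P,4\sqrt N\ell_P),\qquad\text{so that }|\R^N\setminus G|\le C\mathcal V .
\]
For $x\in G$ and $Q\in\mathcal D$, let $d_Q=d_Q(x)$ be the power of two with $d_Q\le|x-z_{P(Q)}|<2d_Q$. The \emph{generation} of $Q$ is the integer $j_Q\ge1$ defined by $\ell_Q=2^{-j_Q}d_Q$. Distinct cubes of the same generation are disjoint.

We call $Q$ \emph{close} to a ray $\Gamma$ from $x$ if $\dist(Q,\Gamma)\le\ell_Q$. The first of the following facts is immediate from the definition of $G$, and implies the other two.
\begin{itemize}
\item[(G1)] If $y\in Q$, then $d_Q/2\le|x-y|\le3d_Q$.
\item[(G2)] If $Q$ is close to $\Gamma$ and $y\in Q$, the angle between $y-x$ and $\Gamma$ is at most $C_12^{-j_Q}$, where $C_1=2\pi(1+\sqrt N)$.
\item[(G3)] If $y\in Q$, $y'\in Q'$ and $|y-y'|\le d_Q/4$, then $d_Q/12\le d_{Q'}\le7d_Q$.
\end{itemize}
For $\nu$ regular at $x$, put $c_Q=2^{j_Q\alpha}\nu(Q)$. By \eqref{eq:F} and disjointness,
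\begin{equation}\label{eq:c}
c_Q\le C,\qquad\sum_{Q:\,j_Q=j}c_Q\le2^{j\alpha}.
\end{equation}

\begin{lemma}\label{lem:elem}
\textup{(i)} Let $z\ne z'$. The set of $x$ for which $|x-z|\le D$, $|x-z'|\le D'$, and the angle between $z-x$ and $z'-x$ is at most $\eta$, has measure at most $CD^N(\eta D'/|z-z'|)^{N-1}$.

\textup{(ii)} Let $\{B_i\}$ be a finite indexed family of balls, and let $H\ge1$. Call $B_i$ crowded if it meets more than $H$ members of the family of equal or larger radius, itself included. The union of the crowded balls has measure at most $3^NH^{-1}\sum_i|B_i|$, and no point lies in more than $H$ uncrowded balls.
\end{lemma}

\begin{proof}
(i) The distance from $z'$ to the line through $x$ and $z$ is at most $\eta D'$. Hence the angle between $x-z$ and $z'-z$ has sine at most $\eta D'/|z-z'|$. So $x$ lies in the intersection of $B(z,D)$ with a double cone of that aperture.

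(ii) On a crowded ball we have $\sum_i\I_{3B_i}>H$, and Chebyshev's inequality applies. For the second claim, consider the smallest uncrowded ball containing the point.
\end{proof}

Put $q=1+(N-1)/(2\alpha)$ if $\alpha>0$, and $q=p+1$ if $\alpha=0$. Then
\begin{equation}\label{eq:room}
q>p .
\end{equation}
Indeed, with $\xi=N/p\in[1,2]$,
\[
\frac{N-1}2-\alpha(p-1)=N\Big(\frac1\xi-\frac12\Big)+\xi-\frac32\ \ge\ \frac2\xi+\xi-\frac52\ \ge\ 2\sqrt2-\frac52>0 .
\]

The next lemma uses the principle that two points determine a line, which is familiar from the bush argument of \citet{Bo91}.

\begin{lemma}\label{lem:pairs}
Let $\mathcal B\subset\mathcal D$ and $j\ge1$. For $x\in G$, let $S(x)$ be the supremum of $\sum_{Q\in\mathcal B,\,j_Q=j}c_Q$ over all $\nu$ regular at $x$. There is a constant $C_*=C_*(N,p)$ such that
\[
|\{x\in G:S(x)>C_*\lambda\}|\le C\lambda^{-q}\sum_{Q\in\mathcal B}(2^j\ell_Q)^N\qquad(\lambda\ge1).
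\]
\end{lemma}

\begin{proof}
If $\alpha=0$, then $S\le1$. Let $\alpha>0$. Since outer measure is continuous from below, we may take $\mathcal B$ finite. Write $\Sigma$ for the sum on the right side, and put $L=\lambda^{1/\alpha}$. We take $C_*\ge4$. By \eqref{eq:c}, we may then assume that $L\le2^j/4$, since otherwise the set is empty.

Call $Q,Q'$ \emph{separated} if $|z_Q-z_{Q'}|>L\max(\ell_Q,\ell_{Q'})$. Suppose that $S(x)>C_*\lambda$, and choose $\nu$ for which the sum $S_\nu$ exceeds $C_*\lambda$. By (G3), two cubes of generation $j$ that are not separated have sides within a factor $12$ of each other. Hence the cubes of generation $j$ not separated from a given one, $Q$, lie in $B(z_Q,CL\ell_Q)$. By \eqref{eq:F}, their coefficients sum to at most $C'L^\alpha=C'\lambda$.

Taking $C_*\ge2C'$, we see that the sum of $c_Qc_{Q'}$ over ordered separated pairs is at least $S_\nu^2/2$. Since $c_Q\le C$, there are at least $c\lambda^2$ separated pairs of cubes in $\mathcal B$, of generation $j$, which meet the ray of $\nu$.

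Apply Lemma~\ref{lem:elem}(ii) to the balls $B_Q=B(z_Q,3\cdot2^j\ell_Q)$, $Q\in\mathcal B$, with $H=\lambda^q$. The crowded balls cover a set of measure at most $C\lambda^{-q}\Sigma$. Suppose that $x$ is outside this set, and label each of its pairs so that $\ell_Q\le\ell_{Q'}$. Then $x\in B_Q\cap B_{Q'}$ by (G1), so $B_Q$ is uncrowded. For each such $Q$ there are at most $H$ possible $Q'$, independently of $x$. By (G2) and Lemma~\ref{lem:elem}(i), a given pair can occur only for $x$ in a Borel set of measure at most
\[
C(2^j\ell_Q)^N\Big(\frac{2^{-j}\cdot2^j\ell_{Q'}}{L\ell_{Q'}}\Big)^{N-1}=C(2^j\ell_Q)^NL^{1-N}.
\]
Each remaining $x$ lies in at least $c\lambda^2$ of these sets. Such points therefore have measure at most $C\lambda^{-2}HL^{1-N}\Sigma=C\lambda^{-q}\Sigma$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $m_Q\ge0$, $Q\in\mathcal D$, satisfy $\sum_{Q\subset P}m_Q\le|P|$ for all $P\in\mathcal P$. Put $h=\sum_Qm_Q^{1/p}\ell_Q^{-\alpha}\I_Q$. For all $x\in G$ outside a set of measure at most $C\mathcal V$,
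\[
\int\frac{h(y)}{|y-x|}\,d\nu(y)\le C\qquad\text{for every $\nu$ admissible at }x .
\]
\end{lemma}

\begin{proof}
By monotone convergence and continuity from below, we may assume that only finitely many masses $m_Q$ are nonzero. Put
\[
\sigma(Q)=\sum_{Q'\subset Q}m_{Q'},\qquad\beta_Q=\beta_Q(x)=m_Q/d_Q^N .
\]
By (G1), the integral is at most $2\sum_Q\beta_Q^{1/p}c_Q$.

The idea is that, over each of a sequence of ranges of generations, the ray can be replaced by the ray through one of a few points chosen in advance. Steps 1 to 3 remove sets of total measure at most $C\mathcal V$, none of which depends on $\nu$. Steps 4 to 6 bound the sum at every remaining point.

\medskip\noindent\textbf{Step 1: A single generation.}
Using \eqref{eq:room}, fix $\tau$ with $1/q<\tau<1/p$. For $j\ge1$ and $l\ge0$, let
\[
\mathcal B_{j,l}=\{Q:2^{-l-1}<m_Q/(2^j\ell_Q)^N\le2^{-l}\}.
\]
For fixed $l$ these families are disjoint, so $\sum_j\sum_{Q\in\mathcal B_{j,l}}(2^j\ell_Q)^N\le2^{l+1}\mathcal V$. Apply Lemma~\ref{lem:pairs} to each family with $\lambda=2^{\tau l}$. The exceptional sets have total measure at most $C\sum_l2^{l(1-q\tau)}\mathcal V\le C\mathcal V$. Remove them. Summation over $l\ge k$ then gives
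\begin{equation}\label{eq:single}
\sum_{j_Q=j,\ \beta_Q\le2^{-k}}\beta_Q^{1/p}c_Q\le C2^{-k(1/p-\tau)}\qquad(j\ge1,\ k\ge0).
\end{equation}

\medskip\noindent\textbf{Step 2: Anchors.}
An \emph{anchor of level} $k\ge0$ is a pair $a=(R,d)$, where $R\in\mathcal D$, the number $d\ge\ell_{P(R)}$ is a power of two, and $R$ is minimal under inclusion subject to $\sigma(R)>2^{-k-1}d^N$. For given $P$ and $d$ these cubes are disjoint, so there are at most $2^{k+1}|P|/d^N$ of them. In particular, at most $k+1$ values of $d$ occur for each $P$. Hence
\begin{equation}\label{eq:count}
\sum_{(R,d)\text{ of level }k}d^N\le(k+1)2^{k+1}\mathcal V .
\end{equation}
Put $y_a=z_R$ and $B_a=B(y_a,3d)$. For each $k$, apply Lemma~\ref{lem:elem}(ii) to the balls of level $k$ with $H=4^k$, and remove the crowded ones. The total measure removed is at most $C\sum_k(k+1)2^{-k}\mathcal V\le C\mathcal V$.

For an anchor $a$ of level $k$, consider the nested families $\{Q\in\mathcal D:Q\subset B(y_a,\varrho)\}$, $\varrho>0$. Let $\mathcal N_a$ be the union of those whose total mass is at most $C_22^{-k}d^N$. Here $C_2=C_2(N)$ will be specified in Step 5. Then
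\begin{equation}\label{eq:Na}
\sum_{Q\in\mathcal N_a}m_Q\le C_22^{-k}d^N .
\end{equation}

\medskip\noindent\textbf{Step 3: Alignment with an anchor is rare.}
We call $a=(R,d)$ \emph{active} at $x\in G$ if $d_R(x)=d$. In that case $x\in B_a$. Given $Q\in\mathcal D$, put $r=|z_Q-y_a|$, and define the \emph{depth} of $Q$ relative to $a$ as follows.
\begin{itemize}
\item If $r\le d/4$, we call $Q$ \emph{near}. Its depth is the least integer $\kappa\ge0$ with $r\le2^\kappa\ell_Q$.
\item If $r>d/4$, we call $Q$ \emph{far}. Its depth is $j_Q(x)$.
\end{itemize}
Let $U=U(a,Q,\kappa)$ be the Borel set of $x\in G$ at which $a$ is active, $Q$ has depth $\kappa$, and the angle between $z_Q-x$ and $y_a-x$ is at most $2C_12^{-j_Q}$. With $D=2^\kappa\ell_Q$, we claim that
\begin{equation}\label{eq:align}
\int_U\beta_Q\,dx\le C\,m_Q\,2^{-\kappa(N-1)}\,\frac{|B_a\cap B(z_Q,4D)|}{|B(z_Q,4D)|}.
\end{equation}
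We may assume that $U$ is not empty.

Suppose that $Q$ is near. Then $d/12\le d_Q\le7d$ on $U$, by (G3). Also $D\le\max(2r,\ell_Q)\le7d$ and $B(z_Q,2d)\subset B_a$, so the fraction in \eqref{eq:align} is at least $c$. On $U$ we have $\beta_Q\le Cm_Q/d^N$, and the angle is at most $C\ell_Q/d$. If $\kappa\ge1$, then $r>D/2$, and Lemma~\ref{lem:elem}(i) gives $|U|\le Cd^N2^{-\kappa(N-1)}$. If $\kappa=0$, the same bound follows from $U\subset B_a$. This gives \eqref{eq:align} for near cubes.

Suppose that $Q$ is far. Then $d_Q=D$ and $\beta_Q=m_Q/D^N$ on $U$. By (G1), $D\le2(r+3d)$, so $\max(d,D)\le26r$. Apply Lemma~\ref{lem:elem}(i), with $z=y_a$ if $d\le D$ and with $z=z_Q$ otherwise. We obtain $|U|\le C\min(d,D)^N2^{-\kappa(N-1)}$. Any $x\in U$ satisfies $x\in B_a$ and $B(x,D)\subset B(z_Q,4D)$. Hence the fraction is at least $c\min(d,D)^N/D^N$, and \eqref{eq:align} follows.

Summing over the uncrowded anchors of level $k$, define
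\[
X_{k,\kappa}=\sum_a\sum_{Q\in\mathcal D}\beta_Q\I_{U(a,Q,\kappa)},\qquad
Y_{k,\kappa}=\sum_a\sum_{Q\in\mathcal N_a}\beta_Q\I_{U(a,Q,\kappa)} .
\]
For fixed $Q$ and $\kappa$, the fractions in \eqref{eq:align} sum over $a$ to at most $4^k$, by bounded overlap. Each fraction is also at most one, which we combine with \eqref{eq:count} and \eqref{eq:Na}. These two observations give, respectively,
\[
\int X_{k,\kappa}\le C4^k2^{-\kappa(N-1)}\mathcal V,\qquad
\int Y_{k,\kappa}\le C(k+1)2^{-\kappa(N-1)}\mathcal V .
\]
Let $\gamma=\alpha$ if $p>1$, and $\gamma=0$ if $p=1$. Since $\alpha p=N-p$, we can fix $\omega$ with $\gamma p<\omega<N-1$. By Chebyshev's inequality, after removing a further set of measure at most $C\mathcal V$,
\begin{equation}\label{eq:XY}
X_{k,\kappa}\le8^k2^{-\kappa\omega},\qquad Y_{k,\kappa}\le(k+1)^32^{-\kappa\omega}\qquad(k,\kappa\ge0).
\end{equation}

\medskip\noindent\textbf{Step 4: Choosing anchors for a given ray.}
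Fix a remaining $x\in G$, and an admissible $\nu$ on a ray $\Gamma$. Put
\[
\mu_j=\max\{\sigma(Q)/d_Q^N:\ Q\text{ close to }\Gamma,\ j_Q\ge j\},\qquad\max\emptyset=0 .
\]
This sequence is nonincreasing, at most one, and eventually zero. Thus $I_k=\{j\ge1:2^{-k-1}<\mu_j\le2^{-k}\}$ is a finite interval of integers. Let $\mathcal C_k$ consist of the cubes that meet $\Gamma$ and have generation in $I_k$. Every cube with $\beta_Qc_Q>0$ lies in some $\mathcal C_k$, $k\ge0$, and $\beta_Q\le2^{-k}$ on $\mathcal C_k$.

Fix $k$ such that $I_k=[j_0,j_1]$ is not empty. There is a cube $Q^*$ close to $\Gamma$ with $j_{Q^*}\ge j_1$ and $\sigma(Q^*)>2^{-k-1}d^N$, where $d=d_{Q^*}$. It contains a cube $R$ such that $a=(R,d)$ is an anchor of level $k$. This anchor is active at $x$. It is uncrowded, because $x\in B_a$ was not removed. Write $y=y_a$, and let $\kappa_Q$ be the depth of $Q$ relative to $a$. Since $y\in Q^*$, we have, using (G2),
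\begin{equation}\label{eq:anch}
\dist(y,\Gamma)\le(1+\sqrt N)2^{-j_1}d,\qquad x\in U(a,Q,\kappa_Q)\quad\text{for all }Q\in\mathcal C_k .
\end{equation}

We claim that every family $\mathcal F\subset\mathcal C_k$ of cubes of a common depth $\kappa$ satisfies
\begin{equation}\label{eq:holder}
\sum_{Q\in\mathcal F}\beta_Q^{1/p}c_Q\le C2^{\kappa\gamma}\Big(\sum_{Q\in\mathcal F}\beta_Q\Big)^{1/p}.
\end{equation}
For $p=1$ this follows from $c_Q\le C$. Let $p>1$. The far cubes of $\mathcal F$ have generation $\kappa$, so their coefficients sum to at most $2^{\kappa\alpha}$. A near cube has $2^\kappa\ell_Q\le7d\le84d_Q$, so its generation $j$ is at least $\kappa-7$. The near cubes of generation $j$ are disjoint and lie in $B(y,C2^{\kappa-j}|y-x|)$. Their coefficients therefore sum to at most
\[
2^{\kappa\alpha}\cdot2^{(j-\kappa)\alpha}\,\nu\big(B(y,C2^{\kappa-j}|y-x|)\big).
\]
By \eqref{eq:W} and the bound on the mass of $\nu$, the $\ell^{p'}$ norm of this sequence over $j\ge\kappa-7$ is at most $C2^{\kappa\alpha}$. Hence $\|(c_Q)_{Q\in\mathcal F}\|_{\ell^{p'}}\le C2^{\kappa\alpha}$, and H\"older's inequality gives \eqref{eq:holder}.

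\medskip\noindent\textbf{Step 5: The mass around the anchor is small.}
Fix positive integers $A$ and $C_3$ with $A(\omega-\gamma p)\ge4$ and $2^{C_3}\ge168(1+\sqrt N)$. We claim that
\begin{equation}\label{eq:inN}
Q\in\mathcal C_k,\quad\kappa_Q\le Ak,\quad j_Q\ge j_0+(A+1)k+C_3\quad\Longrightarrow\quad Q\in\mathcal N_a .
\end{equation}
Put $j_*=j_0+k$ and $\varrho=2^{-j_*}d/24$. A cube $Q$ as in \eqref{eq:inN} is near, since $\kappa_Q<j_Q$. Its points therefore lie within
\[
(2^{Ak}+\sqrt N)\cdot7\cdot2^{-j_Q}d\le\varrho
\]
of $y$. Moreover, $j_1\ge j_Q$ and \eqref{eq:anch} give $\dist(y,\Gamma)\le\varrho$. It remains to bound the total mass of the cubes $Q'\in\mathcal D$ contained in $B(y,\varrho)$.

For such a cube, (G3) gives $d/12\le d_{Q'}\le7d$, so $\ell_{Q'}\le2\varrho\le2^{-j_*}d_{Q'}$. Let $\hat Q\supset Q'$ be the dyadic cube of side $2^{-j_*}d_{Q'}$. These cubes meet $B(y,\varrho)$ and have side comparable to $\varrho$, so their number is at most a constant $C_4(N)$. There are two cases.
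\begin{itemize}
\item If $\hat Q\subset P(Q')$, then $\hat Q$ has generation $j_*$. It is close to $\Gamma$, since $\dist(\hat Q,\Gamma)\le2\varrho\le\ell_{\hat Q}$. Hence $\sigma(\hat Q)\le\mu_{j_*}(7d)^N\le2^{-k}(7d)^N$.
\item Otherwise $\hat Q$ strictly contains $P(Q')$, and so contains every member of $\mathcal P$ that it meets. The mass inside it is then at most $|\hat Q|\le2^{-j_*N}(7d)^N\le2^{-k}(7d)^N$.
\end{itemize}
This proves \eqref{eq:inN}, with $C_2=7^NC_4$.

\medskip\noindent\textbf{Step 6: Summation.}
We cover $\mathcal C_k$ by three classes.

First, the cubes with $j_Q<j_0+(A+1)k+C_3$ occupy at most $C(k+1)$ generations. By \eqref{eq:single}, they contribute at most $C(k+1)2^{-k(1/p-\tau)}$.

Second, by \eqref{eq:XY}, \eqref{eq:anch} and \eqref{eq:holder}, the cubes with $\kappa_Q>Ak$ contribute at most
\[
C\sum_{\kappa>Ak}2^{\kappa\gamma}\big(8^k2^{-\kappa\omega}\big)^{1/p}\le C2^{-k/p}.
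\]

Third, all other cubes lie in $\mathcal N_a$ and are near, so that $\beta_Q\le Cm_Q/d^N$. Fix $0<\eta<1$ with $(1-\eta)\omega>\gamma p$. By \eqref{eq:Na}, \eqref{eq:XY} and \eqref{eq:anch}, the sum of $\beta_Q$ over those of depth $\kappa$ is at most
\[
\min\big(C2^{-k},\,(k+1)^32^{-\kappa\omega}\big)\le C(k+1)^32^{-k\eta}2^{-\kappa(1-\eta)\omega}.
\]
By \eqref{eq:holder} and summation in $\kappa$, this class contributes at most $C(k+1)^32^{-k\eta/p}$.

All three bounds are summable in $k$. Hence $\sum_Q\beta_Q^{1/p}c_Q\le C$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:max}}
The norm inequalities follow from the first assertion and the maximal theorem. Put $g=|\nabla u|$. If $p>N$, Morrey's inequality gives $\mathcal T_pu\le C(M(g^p))^{1/p}$. If $p<N/2$, then $\mathcal T_pu=0$ by Proposition~\ref{prop:index}. So let $N/2\le p\le N$. By homogeneity, take $\lambda=1$. We may assume that the open set $O=\{M(g^p)>1\}$ has finite measure.

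We begin with the usual Lipschitz truncation \citep[see][]{AF}. Let $\mathcal P$ be a Whitney decomposition of $O$, so that $\mathcal V=|O|$ and $G\cap O=\emptyset$. Let $x\notin O$. The Poincar\'e inequality, summed over dyadic radii, shows that $x$ is a Lebesgue point, and that the average of $|u-u(x)|$ over $B(x,r)$ is at most $Cr$ for every $r$. In particular, $u$ is $C$-Lipschitz on the complement of $O$.

Each $P\in\mathcal P$ lies within $C\ell_P$ of a point $x_P\notin O$. Hence $\int_{3P}g^p\le C|P|$ and $|u_{3P}-u(x_P)|\le C\ell_P$. For $x\in G$ and $y\in P$ we have $\ell_P\le|x-y|$, and so $|u_{3P}-u(x)|\le C|x-y|$. It follows that every measure $\nu$ regular at $x\in G$ satisfies
\begin{equation}\label{eq:trunc}
\int\frac{|u(y)-u(x)|}{|y-x|}\,d\nu(y)\le C+\sum_{P\in\mathcal P}\int_P\frac{|u(y)-u_{3P}|}{|y-x|}\,d\nu(y).
\end{equation}
By \eqref{eq:rays} and Lemma~\ref{lem:key}, it now suffices to find masses as in that lemma for which
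\begin{equation}\label{eq:dom}
|u(y)-u_{3P}|\le C\ell_P+Ch(y)\qquad(y\in P\in\mathcal P),
\end{equation}
apart from a set that is null for every admissible measure.

\paragraph{Case 1: $p>1$.}
Apply the Poincar\'e inequality along the cubes $3Q$ with $y\in Q\subset P$. This gives
\[
|u(y)-u_{3P}|\le C\sum_{y\in Q\subset P}\ell_Q\,g_{3Q}.
\]
The same argument shows that $y$ is a Lebesgue point whenever the sum is finite, because $B(y,\ell_Q/2)\subset3Q$. Thus the inequality holds at every $y\in P$.

For $i\ge0$, let $\mathcal S_i$ be the family of maximal cubes $Q\in\mathcal D$ with $g_{3Q}>2^i$. We use $g_{3Q}\le1+\sum_{i\ge0}2^i\I_{\{g_{3Q}>2^i\}}$ and sum the side lengths geometrically, to obtain
\begin{equation}\label{eq:stop}
|u(y)-u_{3P}|\le C\ell_P+C\sum_{i\ge0}2^i\sum_{Q\in\mathcal S_i}\ell_Q\I_Q(y).
\end{equation}
Put $w_Q=\sum_{i:\,Q\in\mathcal S_i}2^i$, which is at most twice its largest term. The cubes of $\mathcal S_i$ inside $P$ are disjoint and lie in $\{M(g\I_{3P})>c2^i\}$. By the maximal theorem,
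\[
\sum_{Q\subset P}w_Q^p|Q|\le C\sum_i2^{ip}\,|\{M(g\I_{3P})>c2^i\}|\le C\int_{3P}g^p\le C|P| .
\]
Take $m_Q=c\,w_Q^p|Q|$ with $c$ small. Then $m_Q^{1/p}\ell_Q^{-\alpha}=c^{1/p}w_Q\ell_Q$, and \eqref{eq:dom} follows.

\paragraph{Case 2: $p=1$.}
Here $N=2$ and $\alpha=1$. We use the standard boxing argument, which rests on three facts from \citet[Chapters 4 and 5]{EG}:
\begin{itemize}
\item the non-Lebesgue points of a function in $W^{1,1}_{\rm loc}(\R^2)$ form an $\mathcal H^1$-null set;
\item the coarea formula, $\int_P|\nabla f|=\int\operatorname{Per}(\{f>t\},P^\circ)\,dt$;
\item the relative isoperimetric inequality, $\min(|Q\cap X|,|Q\setminus X|)^{1/2}\le C\operatorname{Per}(X,Q^\circ)$.
\end{itemize}
By \eqref{eq:F}, admissible measures vanish on $\mathcal H^1$-null sets, so we need only consider Lebesgue points.

Let $f=|u-u_{3P}|$ on $P$. Since $f_P\le C\ell_P$, there is a constant $K$ with $|\{f>K\ell_P\}|\le|P|/8$. By the coarea formula, we can choose $t_i\in[2^iK\ell_P,2^{i+1}K\ell_P]$, $i\ge0$, such that $\sum_it_i\operatorname{Per}(\{f>t_i\},P^\circ)\le C|P|$.

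Let $\mathcal S_i'$ consist of the maximal dyadic cubes $Q\subset P$ in which $\{f>t_i\}$ has density greater than $1/8$. These are proper subcubes of $P$, so by maximality the density is at most $1/2$. Thus $\ell_Q\le C\operatorname{Per}(\{f>t_i\},Q^\circ)$. Consequently, for small $c$, the masses $m_Q=c\,\ell_Q\sum_{i:\,Q\in\mathcal S_i'}t_i$ satisfy $\sum_{Q\subset P}m_Q\le|P|$. Every Lebesgue point with $f(y)>t_i$ lies in a cube of $\mathcal S_i'$. Hence
\[
f(y)\le t_0+4\sum_it_i\I_{\{f>t_i\}}(y)\le C\ell_P+Ch(y),
\]
which is \eqref{eq:dom}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
\paragraph{Step 1: (a) implies (b).}
For $\phi\in C_0^1$ and $\delta>0$, the mean value theorem gives
\[
E_n\phi\le\sup_{|y-y'|\le\delta}|\nabla\phi(y)-\nabla\phi(y')|+2\|\nabla\phi\|_{L^\infty}\int_{|t|>\delta}\rho_n .
\]
Thus $E_n\phi\to0$ uniformly.

Choose $K\ge1$ with $[\tilde\rho_n]_p\le K$ for large $n$. Let $R\ge1$ be so large that $u$ is supported in the interior of $B(0,R)$. Let $\phi\in C_0^1$ be supported in $B(0,R)$, and put $w=u-\phi$. Take $x\in B(0,R)$ and $0<|v|\le1$. If $|tv|\le2R$, then
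\[
\frac1{|t|}\le\frac{1+2R}{(1+|t|)\,|tv|}.
\]
If $|tv|>2R$, then $w(x+tv)=0$ and $|t|>1$. Since $E_nu\le E_n\phi+E_nw$, we obtain
\[
\limsup_nE_nu\le(1+2R)K\,\mathcal T_pw+|w|+|\nabla w|\qquad\text{a.e. on }B(0,R).
\]
By Theorem~\ref{thm:max}, the right side tends to zero in measure as $\phi\to u$ in $W^{1,p}$. As $R$ is arbitrarily large, (b) follows.

Clearly (b) implies (c). We now suppose that (a) fails, and construct a function that violates (c) and satisfies \eqref{eq:div}. The use of translates with random signs goes back to \citet{St61}.

\paragraph{Step 2: Bumps adapted to the kernels.}
The terms with $j\le3$ in the index are bounded. By duality, there are integers $n_k\uparrow\infty$, points $s_k\ne0$, and finitely supported sequences $(e_{k,j})_{j\ge4}$ of nonnegative numbers such that
\begin{equation}\label{eq:dual}
\sum_je_{k,j}^p\le1,\qquad\sum_je_{k,j}2^{j\alpha}\int_{J_j(s_k)}\tilde\rho_{n_k}\ge4^k .
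\end{equation}
Let $\chi(y)=\min(1,(2-|y|)_+)$ and $\phi_k(y)=\sum_je_{k,j}2^{j\alpha}\chi(2^jy)$. This is a nonnegative Lipschitz function supported in $B(0,1/8)$. The gradients of its terms are carried by disjoint annuli, and $(\alpha+1)p=N$. Hence $\|\nabla\phi_k\|_{L^p}\le C$.

Put $r_k=\min(1,|s_k|)$ and $Z_k=B(0,2)\cap\frac{r_k}{4\sqrt N}\mathbb Z^N$. With independent uniform signs $\varepsilon_{k,z}$, define
\[
\phi_{k,z}(y)=2^{-k}r_k\,\phi_k\Big(\frac{y-z}{r_k}\Big),\qquad
u_\varepsilon=\sum_{k\ge1}\sum_{z\in Z_k}\varepsilon_{k,z}\phi_{k,z}.
\]
For fixed $k$ the supports have bounded overlap, and $\#Z_k\le Cr_k^{-N}$. The gradient of the $k$-th block therefore has $L^p$ norm at most $C2^{-k}$. All blocks are supported in $B(0,3)$, so the series converges in $W^{1,p}$, uniformly in $\varepsilon$. In particular, averages of $u_\varepsilon$ over balls are continuous in $\varepsilon$ and the center, so its Lebesgue values are jointly measurable.

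For $x\in B(0,1)$, choose measurably a point $z=z_k(x)\in Z_k$ with $r_k/2\le|z-x|\le r_k$. This is possible because every point of $\R^N$ is within $r_k/8$ of the lattice. Let $v_k=v_k(x)=(z-x)/s_k$. Then
\[
|v_k|\le1,\qquad\phi_{k,z}(x)=0,\qquad x+tv_k-z=(t/s_k-1)(z-x).
\]
Thus $\phi_{k,z}(x+tv_k)$ vanishes unless $t\in J_2(s_k)$. On that interval, $t$ has constant sign and $r_k/|t|\ge1/(2(1+|t|))$. Moreover, $\chi(2^j(x+tv_k-z)/r_k)=1$ for $t\in J_j(s_k)$. By \eqref{eq:dual},
\begin{equation}\label{eq:big}
|D_{n_k,v_k}\phi_{k,z}(x)|\ge2^{k-1}.
\end{equation}

\paragraph{Step 3: Random signs prevent cancellation.}
Put $F_k(\varepsilon,x)=|D_{n_k,v_k(x)}u_\varepsilon(x)|\in[0,\infty]$. Reversing the sign $\varepsilon_{k,z}$ adds the Lipschitz function $\pm2\phi_{k,z}$ to $u_\varepsilon$. This does not affect whether the NDD exists. If it does exist, its value changes by at least $2^k$, by \eqref{eq:big}. Hence, for each $x\in B(0,1)$,
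\begin{equation}\label{eq:half}
\mathbb P\big(F_k(\varepsilon,x)\ge2^{k-1}\big)\ge\tfrac12 .
\end{equation}
So the event $\{\limsup_kF_k(\varepsilon,x)=\infty\}$ has probability at least $1/2$. It is unaffected by finitely many sign changes, because the NDDs of a Lipschitz function are bounded uniformly in $n$ and $|v|\le1$. By Kolmogorov's zero--one law, it has probability one. By Fubini's theorem, $u_\varepsilon$ satisfies \eqref{eq:div} almost surely.

Finally, \eqref{eq:half} and the reverse Fatou lemma show that, with positive probability,
\[
\limsup_k|\{x\in B(0,1):F_k(\varepsilon,x)\ge2^{k-1}\}|>0 .
\]
Since $|\nabla u_\varepsilon|$ is finite a.e., (c) fails for these $u_\varepsilon$. \qed

\subsection*{Proof of Theorem~\ref{thm:norm}}
Let $K=\max(1,\sup_n[\rho_n]_p)$. Since $1/|t|\le1/|tv|$ for $|v|\le1$, every $w\in W^{1,p}_{\rm loc}$ satisfies
\begin{equation}\label{eq:global}
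\sup_nE_nw\le K\,\mathcal T_pw+|\nabla w|\qquad\text{a.e.}
\end{equation}
The first item now follows from the density of $C_0^1$ and Theorem~\ref{thm:max}, as in Step 1 above.

For the second item, let $\phi\in C_0^1$. Then $\sup_{n\ge m}E_n\phi\to0$ pointwise, and also in $L^{p_1}$, by \eqref{eq:global} and dominated convergence. Applying \eqref{eq:global} to $u-\phi$, we find that
\[
\limsup_{m\to\infty}\Big\|\sup_{n\ge m}E_nu\Big\|_{L^{p_1}}\le C(N,p,p_1)\,K\,\|\nabla(u-\phi)\|_{L^{p_1}},
\]
which can be made arbitrarily small. The functions $\sup_{n\ge m}E_nu$ decrease with $m$, so they also tend to zero a.e. \qed

\subsection*{Proof of Corollary~\ref{cor:families}}
If $p>p_*$, apply Proposition~\ref{prop:index} and Theorem~\ref{thm:norm} at an exponent strictly between $p_*$ and $p$.

Let $1<p\le p_*$. By \eqref{eq:lower}, we can choose $(e_{k,j})_j$ first, in such a way that \eqref{eq:dual} holds with $s_k=s^{(n_k)}$ for every sufficiently large $n_k$. The $k$-th block of $u_\varepsilon$ then has Lipschitz constant at most $L_k$ and supremum norm at most $L_kr_k$, where $L_k$ depends on neither $n_k$ nor $\varepsilon$. Since $r_k\to0$ as $n_k\to\infty$, we can choose $n_k$ so that this block has H\"older norm at most $2^{-k}$ for the exponent $k/(k+1)$. Then $u_\varepsilon$ is H\"older continuous with every exponent below one. It satisfies \eqref{eq:div} almost surely, by Step 3 of the proof of Theorem~\ref{thm:main}. \qed

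\subsection*{Proof of Theorem~\ref{thm:lorentz}}
Let $p=N/2>1$, so that $\alpha=1$ and $q=(N+1)/2$. Let $\mathcal T_0u(x)$ be the supremum of the left side of \eqref{eq:trunc} over all measures regular at $x$. Since $|t|\rho_n(t)$ is bounded, there is a constant $K$ such that the images of $K^{-1}\rho_n\I_{\pm t>0}\,dt$ under $t\mapsto x+tv$ are regular for all $n$ and $v\ne0$. Hence $\sup_nE_nu\le2K\mathcal T_0u+g$, where $g=|\nabla u|$. By homogeneity, mollification and the preceding density argument, it suffices to prove that
\begin{equation}\label{eq:lor}
|\{\mathcal T_0u>C\}|\le C\|g\|_{L^{p,1}}^p .
\end{equation}

Take $G$ and $\mathcal S_i$ from the proof of Theorem~\ref{thm:max}. The complement of $G$ has measure at most $C\|g\|_{L^p}^p\le C\|g\|_{L^{p,1}}^p$. Let $S_{i,j}$ be the function of Lemma~\ref{lem:pairs} for $\mathcal B=\mathcal S_i$ and generation $j$, extended by zero outside $G$. By \eqref{eq:trunc} and \eqref{eq:stop}, on $G$,
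\[
\mathcal T_0u\le C+C\sum_{i\ge0}2^iH_i,\qquad H_i=\sum_{j\ge1}4^{-j}S_{i,j}.
\]
Put $\mathcal V_i=|\{Mg>c2^i\}|$, so that $\sum_{Q\in\mathcal S_i}|Q|\le\mathcal V_i$. By (G1), $|\{S_{i,j}>0\}|\le C2^{jN}\mathcal V_i$. Fix $p_1=(p+q)/2$. Together with Lemma~\ref{lem:pairs}, the last bound gives
\[
\|S_{i,j}\|_{L^1}\le C2^{jN}\mathcal V_i,\qquad\|S_{i,j}\|_{L^{p_1}}\le C(2^{jN}\mathcal V_i)^{1/p_1}.
\]
We sum these by the device of \citet{Bo85}. Since $N/p_1<2<N$, for every integer $m$ we have
\[
\Big\|\sum_{j\le m}4^{-j}S_{i,j}\Big\|_{L^1}\le C4^{-m}2^{mN}\mathcal V_i,\qquad
\Big\|\sum_{j>m}4^{-j}S_{i,j}\Big\|_{L^{p_1}}\le C4^{-m}(2^{mN}\mathcal V_i)^{1/p_1}.
\]
Thus $|\{H_i>2\cdot4^{-m}\}|\le C2^{mN}\mathcal V_i$, that is, $\|H_i\|_{L^{p,\infty}}\le C\mathcal V_i^{1/p}$. As $p>1$, the space $L^{p,\infty}$ is normable and $M$ is bounded on $L^{p,1}$. Therefore
\[
\Big\|\sum_i2^iH_i\Big\|_{L^{p,\infty}}\le C\sum_i2^i\mathcal V_i^{1/p}\le C\|Mg\|_{L^{p,1}}\le C\|g\|_{L^{p,1}},
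\]
which proves \eqref{eq:lor}.

For the last assertion, let $f(y)=\zeta(y)/(|y|\log(1/|y|))$, where $\zeta\ge0$ is smooth, supported in $B(0,1/2)$ and equal to one near the origin. Then $f\in W^{1,1}$ and $|\nabla f|\le C|y|^{-2}/\log(1/|y|)$ on its support, so $\nabla f\in L^{N/2,b}$ for every $b>1$. The same holds for $u=\sum_i2^{-i}f(\cdot-z_i)$, where $\{z_i\}$ is dense in $B(0,1)$.

Given $n$, choose a Lebesgue point $s\ne0$ of $\rho_n$ with $\rho_n(s)>0$. Given $x\in B(0,1)$, choose $z_i$ with $0<|z_i-x|\le|s|$, and put $v=(z_i-x)/s$. For large $j$, the set $J_j(s)\setminus J_{j+1}(s)$ has $\rho_n$-mass comparable to $2^{-j}$. On it, $f(x+tv-z_i)$ is comparable to $2^j/j$. The constants here do not depend on $j$. Since $\sum_j1/j=\infty$, we conclude that $E_nu(x)=\infty$. \qed

\subsection*{Proof of Corollary~\ref{cor:descent}}
For the first item, condition on $V$. For the second, put $e=\nabla u(x)/|\nabla u(x)|$. Comparing $v_n$ with $-e$ gives
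\[
v_n\cdot\nabla u(x)\le D_{n,-e}u(x)+\epsilon_n+E_nu(x)\le-|\nabla u(x)|+2E_nu(x)+\epsilon_n .
\]
Now use $|v_n+e|^2\le2+2\,v_n\cdot e$. \qed

\begin{thebibliography}{99}
\bibitem[Acerbi and Fusco(1984)]{AF} E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.}, 86:125--145, 1984.
\bibitem[Aimar et~al.(2002)]{AFN} H. Aimar, L. Forzani, and V. Naibo. Rectangular differentiation of integrals of Besov functions. \emph{Math. Res. Lett.}, 9:173--189, 2002.
\bibitem[Bakas et~al.(2022)]{BDPR} O. Bakas, F. Di Plinio, I. Parissis, and L. Roncal. Singular integrals along variable codimension one subspaces. arXiv:2211.13646, 2022.
\bibitem[Bourgain(1985)]{Bo85} J. Bourgain. Estimations de certaines fonctions maximales. \emph{C. R. Acad. Sci. Paris S\'er. I}, 301:499--502, 1985.
\bibitem[Bourgain(1991)]{Bo91} J. Bourgain. Besicovitch type maximal operators and applications to Fourier analysis. \emph{Geom. Funct. Anal.}, 1:147--187, 1991.
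\bibitem[Brezis and Nguyen(2016)]{BN} H. Brezis and H.-M. Nguyen. The BBM formula revisited. \emph{Rend. Lincei Mat. Appl.}, 27:515--533, 2016.
\bibitem[Calder\'on(1951)]{Cal} A. P. Calder\'on. On the differentiability of absolutely continuous functions. \emph{Riv. Mat. Univ. Parma}, 2:203--213, 1951.
\bibitem[Calder\'on and Zygmund(1961)]{CZ} A. P. Calder\'on and A. Zygmund. Local properties of solutions of elliptic partial differential equations. \emph{Studia Math.}, 20:171--225, 1961.
\bibitem[Christ et~al.(1986)]{CDR} M. Christ, J. Duoandikoetxea, and J. L. Rubio de Francia. Maximal operators related to the Radon transform and the Calder\'on--Zygmund method of rotations. \emph{Duke Math. J.}, 53:189--209, 1986.
\bibitem[C\'ordoba(1977)]{Cor} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99:1--22, 1977.
\bibitem[Davoli et~al.(2023)]{DDP} E. Davoli, G. Di Fratta, and V. Pagliari. Sharp conditions for the validity of the Bourgain--Brezis--Mironescu formula. arXiv:2302.05653, 2023.
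\bibitem[Di Plinio and Parissis(2026)]{DP} F. Di Plinio and I. Parissis. Directional maximal functions along algebraic curves. arXiv:2611.15517, 2026.
\bibitem[Evans and Gariepy(1992)]{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem[Foss and Pieper(2024)]{FP} M. Foss and M. Pieper. Nonlocal differential operators with integrable, nonsymmetric kernels: Part I, operator theoretic properties. arXiv:2408.15448, 2024.
\bibitem[Hedberg and Wolff(1983)]{HW} L. I. Hedberg and T. H. Wolff. Thin sets in nonlinear potential theory. \emph{Ann. Inst. Fourier}, 33(4):161--187, 1983.
\bibitem[Mengesha and Spector(2015)]{MS} T. Mengesha and D. Spector. Localization of nonlocal gradients in various topologies. \emph{Calc. Var. Partial Differential Equations}, 52:253--279, 2015.
\bibitem[Murcko(2017)]{Mur} J. Murcko. Differentiation of Besov spaces and the Nikodym maximal operator. \emph{Proc. Amer. Math. Soc.}, 145, 2017.
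\bibitem[Nagaraj and Hickok(2024)]{NH} S. Nagaraj and T. Hickok. BrowNNe: Brownian nonlocal neurons \& activation functions. arXiv:2406.15617, 2024.
\bibitem[OpenAI(2026)]{OAI} OpenAI. The Kakeya maximal conjecture in three dimensions. Preprint, github.com/openai/math, 2026.
\bibitem[Stein(1961)]{St61} E. M. Stein. On limits of sequences of operators. \emph{Ann. of Math.}, 74:140--170, 1961.
\bibitem[Stein(1970)]{St70} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Stein(1981)]{St81} E. M. Stein. Editor's note: the differentiability of functions in $\R^n$. \emph{Ann. of Math.}, 113:383--385, 1981.
\end{thebibliography}

\end{document}
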